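\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}

\title{\textbf{Robust Optimization of Rank-Dependent Models:\\ Short Proofs via Layers and Decision Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Laeven and den Hertog gave rank-independent reformulations of rank-dependent optimization problems with $\phi$-divergence ambiguity. Their master theorem states that cutting planes, combined with piecewise-linear approximation, solve these problems to any accuracy when the probability weighting function is inverse $S$-shaped. We give short, self-contained proofs of the master theorem and of the principal reformulations. The master theorem follows from summation by parts and the pigeonhole principle. It thereby extends to weighting functions of arbitrary shape and acquires an explicit iteration bound. The reformulations rest on one telescoping inequality for the decision weights. They require neither submodularity nor linear programming duality.
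\end{abstract}

\noindent\textit{OR/MS Classification}: Programming: Stochastic. Decision analysis: Risk.

\section{Introduction}

In the rank-dependent utility model of \citet{Quiggin}, the weight of an outcome depends on its position among the other outcomes. A change of decision can alter these positions, which makes the model hard to optimize. The difficulty grows when the probabilities are only known to lie in an ambiguity set.

\citet{JLD}, henceforth JLD, address both issues on a finite state space. They first remove the ranking from the problem, for concave distortion functions (their Theorems~1 and~2) and for inverse $S$-shaped ones (their Theorems~8 and~9). They then use the latter reformulation inside a cutting-plane method. That this method terminates, and that its output converges to the robust optimal value, is the content of their Theorems~10 and~11, which they jointly single out as their master theorem.

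We prove all six results, under the original or weaker hypotheses and without using any result of JLD. The simplifications are the following.
\begin{itemize}
\item \emph{The master theorem} (Theorem~\ref{thm:master}). JLD derive termination from their Theorem~8, and hence from the dual representation of submodular Choquet integrals. They combine it with convergence of the lower bounds, Cauchy--Schwarz estimates and a packing argument in the space of utilities. We need none of these steps. Given the ranking, a probability vector enters the evaluation only through $m-1$ numbers in $[0,1]$. The method stops as soon as the ranking and the rounded values of these numbers repeat.
\item \emph{The inverse $S$-shaped reformulation} (Theorem~\ref{thm:S}). JLD use a submodularity lemma, the representation theorem just mentioned, a description of two polytopes as projections, and linear programming duality. We replace these by one telescoping inequality and an explicit optimal solution.
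\item \emph{The concave robust counterpart} (Theorem~\ref{thm:concave}). JLD dualize a program with exponentially many constraints, and then dualize again inside its Lagrangian. We read off the multipliers of the subset constraints from the gaps between the losses. A single supergradient, in dimension at most $m+1$, supplies the others.
\end{itemize}

\subsection{Related Literature}

The closest work is that of JLD. Besides the statements and the algorithm, we retain three of their devices: truncating the distortion function at its inflection point, choosing positive parts as slack variables, and the estimate $2M\epsilon$ for the approximation error.

Our other tools also have classical origins. Certifying a greedy vector by multipliers on a chain of sets goes back to \citet{Edmonds}. For the general dual representation of submodular Choquet integrals, see \citet{Denneberg}; \citet{Alfonsi} gives an elementary proof of their convexity. Lemma~\ref{lem:key}(ii) is a known special case of that representation. Lemma~\ref{lem:key}(i) is a form of the relation between partial sums and positive parts in majorization theory \citep{HLP}, which has been connected to distorted probabilities by \citet{CD} and \citet{Pichler}. Our explicit solution in Theorem~\ref{thm:S} uses a quantile as threshold, as in \citet{RU}. It assigns each layer of the loss to the cheapest affine piece, as is customary in risk sharing (see, e.g., \citealp{BL}, Appendix~B). The conjugate form of the $\phi$-divergence counterpart is that of \citet{BenTal}.

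Cutting-plane methods of the present type were studied by \citet{BF} and \citet{MB}. \citet{LM}, among others, prove termination by covering the set of scenarios, using uniform continuity. Our argument is a variant that covers the distorted tail probabilities and needs no continuity. Recent work on worst-case distortion risk, such as \citet{Gao} and \citet{LWW}, concerns extremal laws on general probability spaces. We are not aware of an earlier simplification of the proofs of JLD.

Section~\ref{sec:setup} fixes the notation. Sections~\ref{sec:concave} and~\ref{sec:nonconcave} state the results for concave and non-concave distortion functions, and Section~\ref{sec:end} concludes. The proofs are collected in Appendix~\ref{app:proofs}.

\section{Setup and Notation}\label{sec:setup}

\subsection{Rank-Dependent Evaluation}

Write $[m]\triangleq\{1,\dots,m\}$, $x^+\triangleq\max\{x,0\}$ and $\bq(J)\triangleq\sum_{i\in J}q_i$. A decision $\ba$ in a nonempty set $\A$ yields the loss vector $\by(\ba)\in\mathbb{R}^m$ with entries
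\[
y_i(\ba)\triangleq-u(f(\ba,\mathbf{x}_i)),\qquad i\in[m].
\]
Here $u$ is the utility function, $f$ is the payoff, and $\mathbf{x}_1,\dots,\mathbf{x}_m$ are the realizations of a random vector $\mathbf{X}$. We assume no convexity of $\A$, $u$ or $f$.

A \emph{ranking} of $\by\in\mathbb{R}^m$ is a permutation $\sigma$ with $y_{\sigma(1)}\ge\dots\ge y_{\sigma(m)}$. Put $S_j\triangleq\{\sigma(1),\dots,\sigma(j)\}$, $S_0\triangleq\emptyset$ and $d_j\triangleq y_{\sigma(j)}-y_{\sigma(j+1)}\ge0$. Then $\by$ is a sum of layers:
\begin{equation}\label{eq:layers}
\by=y_{\sigma(m)}\mathbf{1}+\sum_{j<m}d_j\mathbf{1}_{S_j}.
\end{equation}
Let $g:[0,1]\to[0,1]$ be non-decreasing with $g(0)=0$. It is a \emph{distortion function} if also $g(1)=1$. For a probability vector $\bq$, the \emph{decision weights} $\bw\ge\mathbf{0}$ of $(g,\by,\bq)$ are given by $w_{\sigma(j)}\triangleq g(\bq(S_j))-g(\bq(S_{j-1}))$. Since $\bw(S_j)=g(\bq(S_j))$, \eqref{eq:layers} gives
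\begin{equation}\label{eq:R}
R_g(\by,\bq)\triangleq\bw^T\by=g(1)\,y_{\sigma(m)}+\sum_{j<m}d_j\,g(\bq(S_j)).
\end{equation}
The value does not depend on how ties are broken, because each $S_j$ with $d_j>0$ is an upper level set of $\by$. For a distortion function $h$, the number $R_h(\by(\ba),\bq)$ is the rank-dependent evaluation that JLD denote by $\rho_{u,h,\bq}(f(\ba,\mathbf{X}))$.

\subsection{Ambiguity Sets and Problem Formulations}

Fix a probability vector $\bp$ with positive entries and a radius $r>0$. Let $\phi:[0,\infty)\to\mathbb{R}\cup\{\infty\}$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$. Define
\[
I(\bq)\triangleq\sum_{i=1}^m p_i\,\phi(q_i/p_i),\qquad
\D\triangleq\{\bq\ge\mathbf{0}:\ \bq([m])=1,\ I(\bq)\le r\}.
\]
The nominal and the robust problem have the optimal values
\[
V_{\mathrm{nom}}(h)\triangleq\inf_{\ba\in\A}R_h(\by(\ba),\bp),\qquad
V(h)\triangleq\inf_{\ba\in\A}\,\sup_{\bq\in\D}R_h(\by(\ba),\bq).
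\]

\subsection{Further Notation}

We extend a concave distortion function by $h(t)=1$ for $t>1$, which preserves concavity. Conjugates are taken over the half-line: $\psi^*(s)\triangleq\sup_{t\ge0}\{st-\psi(t)\}$. As in JLD, $0\,\psi^*(s/0)$ equals $0$ if $s=0$ and $\infty$ otherwise. Thus, whenever $\lambda,t\ge0$ and $\psi(t)$ is finite,
\begin{equation}\label{eq:young}
st-\lambda\psi(t)\le\lambda\psi^*(s/\lambda).
\end{equation}
We quote one fact from convex analysis: a concave function $\mathbb{R}^n\to[-\infty,\infty)$ that is finite near a point is continuous there and has a supergradient there (\citealp{Rock}, Theorems~10.1 and~23.4).

\section{Robust Counterpart for Concave Distortion Functions}\label{sec:concave}

Define the polytope
\[
M_g(\bq)\triangleq\{\bv\ge\mathbf{0}:\ \bv([m])=g(1),\ \ \bv(J)\le g(\bq(J))\ \ \forall J\subset[m]\}.
\]
The first part of the next lemma is the inequality behind all of the reformulations.

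\begin{lemma}\label{lem:key}
Let $g:[0,1]\to[0,1]$ be concave and non-decreasing with $g(0)=0$, and let $\bw$ be the decision weights of $(g,\by,\bq)$.
\begin{itemize}
\item[(i)] If $g(t)\le lt+b$ on $[0,1]$, then $\sum_{i=1}^m(w_i-lq_i)^+\le b$.
\item[(ii)] We have $\bw\in M_g(\bq)$ and $R_g(\by,\bq)=\max_{\bv\in M_g(\bq)}\bv^T\by$.
\end{itemize}
\end{lemma}

The following statement comprises Theorems~1 and~2 of JLD. In it, $J$ runs over the nonempty proper subsets of $[m]$.

\begin{theorem}\label{thm:concave}
Let $h$ be a concave distortion function, $\by\in\mathbb{R}^m$ and $c\in\mathbb{R}$. The following are equivalent.
\begin{itemize}
\item[(a)] $\sup_{\bq\in\D}R_h(\by,\bq)\le c$.
\item[(b)] $\bv^T\by\le c$ on the convex set $\{(\bq,\bv):\bq\in\D,\ \bv\in M_h(\bq)\}$.
\item[(c)] There are $\alpha,\beta,\nu_J\in\mathbb{R}$ and $\gamma,\lambda_J\ge0$ such that, with $s_i\triangleq-\alpha+\sum_{J\ni i}\nu_J$,
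\begin{gather}
\by\le\beta\mathbf{1}+\sum_J\lambda_J\mathbf{1}_J,\label{eq:cover}\\
\alpha+\beta+\gamma r+\sum_{i=1}^m p_i\gamma\phi^*\Big(\frac{s_i}{\gamma}\Big)+\sum_J\lambda_J(-h)^*\Big(\frac{-\nu_J}{\lambda_J}\Big)\le c.\label{eq:RC}
\end{gather}
\end{itemize}
In the nominal case, $R_h(\by,\bp)=\max_{\bv\in M_h(\bp)}\bv^T\by$. This number is at most $c$ if and only if some $\beta\in\mathbb{R}$ and $\lambda_J\ge0$ satisfy \eqref{eq:cover} and $\beta+\sum_J\lambda_Jh(\bp(J))\le c$.
\end{theorem}

\section{Non-Concave Distortion Functions}\label{sec:nonconcave}

\subsection{The Nominal Problem}

Let $h$ be an \emph{inverse $S$-shaped} distortion function, that is, concave on $[0,p^0]$ and convex on $[p^0,1]$. We allow every $p^0\in[0,1]$, so that convex and concave functions are included. With $\bar h(t)\triangleq1-h(1-t)$, the truncations
\[
h_1(t)\triangleq h(\min\{t,p^0\}),\qquad h_2(t)\triangleq\bar h(\min\{t,1-p^0\})
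\]
are concave and non-decreasing, and vanish at $0$. In $M_{h_1}(\bp)$ the inequalities with $\bp(J)>p^0$ are redundant, and so are those with $\bp(J)>1-p^0$ in $M_{h_2}(\bp)$. These two polytopes are therefore the sets $M^{\mathrm{ca}}_h(\bp)$ and $N^{\mathrm{cv}}_{\bar h}(\bp)$ of JLD.

We call $h$ \emph{piecewise-linear} if, with non-negative slopes,
\begin{equation}\label{eq:PL}
h(t)=\min_{k\in[K_1]}(l_kt+b_k)\ \text{ on }[0,p^0],\qquad
\bar h(t)=\min_{k\in[K_2]}(\bar l_kt+\bar b_k)\ \text{ on }[0,1-p^0].
\end{equation}
The two parts of the next theorem are Theorems~8 and~9 of JLD.

\begin{theorem}\label{thm:S}
Let $h$ be inverse $S$-shaped, $\by\in\mathbb{R}^m$ and $c\in\mathbb{R}$.
\begin{itemize}
\item[(i)] $R_h(\by,\bp)\le c$ if and only if some $z\in\mathbb{R}$ and $\bar\bq\in M_{h_2}(\bp)$ satisfy $z+\bar\bq^T\by\le c$ and $\max_{\bv\in M_{h_1}(\bp)}\bv^T\by\le z$.
\item[(ii)] Under \eqref{eq:PL}, $R_h(\by,\bp)\le c$ if and only if some $\beta\in\mathbb{R}$ and $\lambda_{ik},\nu_k,\bar q_i,t_{ik}\ge0$ satisfy
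\begin{gather}
\beta h(p^0)+\sum_{k=1}^{K_1}\Big(\nu_kb_k+l_k\sum_{i=1}^m\lambda_{ik}p_i\Big)+\bar\bq^T\by\le c,\label{eq:obj}\\
y_i\le\beta+\sum_{k=1}^{K_1}\lambda_{ik}\ \ \forall i,\qquad \lambda_{ik}\le\nu_k\ \ \forall i,k,\label{eq:ca}\\
\bar q_i\le\bar l_kp_i+t_{ik}\ \ \forall i,k,\qquad \sum_{i=1}^m t_{ik}\le\bar b_k\ \ \forall k,\qquad \bar\bq([m])=\bar h(1-p^0),\label{eq:cv}
\end{gather}
where $k\in[K_1]$ in \eqref{eq:ca} and $k\in[K_2]$ in \eqref{eq:cv}.
\end{itemize}
\end{theorem}

\subsection{The Robust Problem}

To solve the robust problem, JLD replace $h$ by a piecewise-linear approximation $g$ and run Algorithm~\ref{alg}. Theorem~\ref{thm:S}(ii), applied to each element of $\mathcal{U}_k$, makes its second step rank-independent; the proof of that theorem does not use the positivity of $\bp$. Like JLD, we take both subproblems to be solved exactly.\footnote{Optimal solutions exist if $\A$ is compact, the $y_i$ and $\phi$ are lower semicontinuous, and $g$ is continuous. Indeed, $\D$ is then compact, and $R_g$ is jointly continuous and non-decreasing in $\by$.}

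\begin{algorithm}[ht]
\caption{\textbf{Cutting-Plane Method} (JLD, Algorithm 3)}\label{alg}
\begin{algorithmic}[1]
\State Choose a tolerance $\delta>0$. Put $k=1$ and $\mathcal{U}_1=\{\bp\}$.
\State Minimize $\max_{\bq\in\mathcal{U}_k}R_g(\by(\ba),\bq)$ over $\ba\in\A$, with minimizer $\ba_k$ and value $c_k$.
\State Maximize $R_g(\by(\ba_k),\bq)$ over $\bq\in\D$, with maximizer $\bq^k$ and value $v_k$.
\State If $v_k\le c_k+\delta$, return $(\ba_k,c_k)$. Otherwise put $\mathcal{U}_{k+1}=\mathcal{U}_k\cup\{\bq^k\}$, increase $k$ by one, and go to step 2.
\end{algorithmic}
\end{algorithm}

We now state the master theorem. Its proof uses only \eqref{eq:R}.

\begin{theorem}\label{thm:master}
Let $h$ and $g$ be arbitrary distortion functions with $\sup_{t\in[0,1]}|g(t)-h(t)|\le\epsilon$. Suppose that, for some $M>0$, we have $|y_i(\ba)|\le M$ for all $\ba\in\A$ and $i\in[m]$.
\begin{itemize}
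\item[(i)] Algorithm~\ref{alg} stops after at most $1+m!\,(1+2M/\delta)^{m-1}$ iterations.
\item[(ii)] We have $|V_{\mathrm{nom}}(g)-V_{\mathrm{nom}}(h)|\le2M\epsilon$, and the output $(\ba_k,c_k)$ satisfies
\[
c_k-2M\epsilon\ \le\ V(h)\ \le\ \sup_{\bq\in\D}R_h(\by(\ba_k),\bq)\ \le\ c_k+\delta+2M\epsilon.
\]
\end{itemize}
In particular, $V_{\mathrm{nom}}(g)\to V_{\mathrm{nom}}(h)$ as $\epsilon\to0$, and the returned value tends to $V(h)$ as $\epsilon,\delta\to0$.
\end{theorem}

Part (i) contains Theorem~10 of JLD, where $g$ is piecewise-linear and inverse $S$-shaped. Part (ii) contains their Theorem~11, where $h$ is inverse $S$-shaped.

\section{Concluding Remarks}\label{sec:end}

The proofs separate the roles of the hypotheses. The shape of the distortion function serves only to remove the ranking from the subproblems, and the divergence structure serves only to obtain \eqref{eq:RC}. Termination and convergence depend on neither: Theorem~\ref{thm:master} holds, with the same proof, for any ambiguity set containing $\bp$. Its iteration bound is a worst-case count and is not meant to predict practical performance. We have not revisited the supplementary results of JLD on conic representations, on their algorithms specific to concave distortions, and on convergence when the evaluation appears in a constraint.

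\appendix
\section{Proofs}\label{app:proofs}

In the first three proofs $\by$ is fixed, and we number the states so that $y_1\ge\dots\ge y_m$ and $S_j=[j]$. The last proof is independent of the others.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
(i) The numbers $w_i-lq_i$ are the successive increments of $\psi(t)\triangleq g(t)-lt$ along $0\le\bq([1])\le\dots\le\bq([m])$. As $\psi$ is concave, no positive increment comes after a negative one. Their positive parts therefore telescope to $\psi(\bq([j]))\le b$, for some $j\in\{0,\dots,m\}$.

(ii) If $0<\bq(J)<1$, apply (i) to a line $lt+b$ that supports $g$ at $\bq(J)$. This gives $\bw(J)\le l\bq(J)+b=g(\bq(J))$. If $\bq(J)=0$ then $\bw(J)=0$, and if $\bq(J)=1$ then $\bw(J)\le\bw([m])=g(1)$. Hence $\bw\in M_g(\bq)$. For any $\bv\in M_g(\bq)$, \eqref{eq:layers} and \eqref{eq:R} give $\bv^T\by=g(1)y_m+\sum_{j<m}d_j\bv([j])\le\bw^T\by$.
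\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:concave}}]
Lemma~\ref{lem:key}(ii) gives (a)$\Leftrightarrow$(b) and the nominal identity. The set in (b) is convex because $\phi$ and $-h$ are convex. Multiplying \eqref{eq:cover} by the decision weights $\bw\in M_h(\bq)$ yields
\begin{equation}\label{eq:weak}
R_h(\by,\bq)\le\beta+\sum_J\lambda_Jh(\bq(J))\qquad\text{for every probability vector }\bq.
\end{equation}
Both \eqref{eq:cover} and \eqref{eq:weak} are equalities for the choice
\begin{equation}\label{eq:chain}
\beta=y_m,\qquad\lambda_{[j]}=d_j\ \ (j<m),\qquad\lambda_J=0\ \text{ otherwise}.
\end{equation}
Taking $\bq=\bp$ settles the nominal case. For the robust case, define for $\bq,\mathbf{t}\ge\mathbf{0}$ with $I(\bq)<\infty$
\begin{align*}
L(\bq,\mathbf{t})&\triangleq\beta+\sum_J\lambda_Jh(t_J)-\alpha\big(\bq([m])-1\big)-\gamma\big(I(\bq)-r\big)-\sum_J\nu_J\big(t_J-\bq(J)\big)\\
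&=\alpha+\beta+\gamma r+\sum_i\big(s_iq_i-\gamma p_i\phi(q_i/p_i)\big)+\sum_J\big(\lambda_Jh(t_J)-\nu_Jt_J\big).
\end{align*}

(c)$\Rightarrow$(a). Let $\bq\in\D$ and $t_J=\bq(J)$. The first expression for $L$ is at least $R_h(\by,\bq)$, by \eqref{eq:weak}. The second is at most $c$, by \eqref{eq:young} and \eqref{eq:RC}.

(a)$\Rightarrow$(c). Make the choice \eqref{eq:chain}. Put $\nu_J=0$ whenever $\lambda_J=0$, and let $J$ run over the remaining sets. The function
\[
\Psi(\xi,\eta,\mathbf{z})\triangleq\sup_{\bq,\mathbf{t}\ge\mathbf{0}}\Big\{\beta+\sum_J\lambda_Jh(t_J):\ \bq([m])-1=\xi,\ \ I(\bq)-r\le\eta,\ \ t_J-\bq(J)=z_J\ \ \forall J\Big\}
\]
is concave and at most $y_1$, and $\Psi(\mathbf{0})\le c$ by (a). It is finite near $\mathbf{0}$, where $\bq=(1+\xi)\bp$ is feasible because $r>0$ and $\bp(J)>0$. Let $(\alpha,\gamma,(\nu_J))$ be a supergradient at $\mathbf{0}$. Then $\gamma\ge0$, since $\Psi$ is non-decreasing in $\eta$, and the supergradient inequality gives $L(\bq,\mathbf{t})\le\Psi(\mathbf{0})\le c$ on the whole domain of $L$.

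If $\gamma>0$, maximizing the second expression for $L$ term by term gives \eqref{eq:RC}. If $\gamma=0$, take $t_J=\bq(J)$ and use $h(t)\ge t$ to get $\bq^T\by\le R_h(\by,\bq)=L(\bq,\mathbf{t})\le c$ for every positive probability vector $\bq$. Thus $y_1\le c$, and (c) holds with $\beta=y_1$ and all other variables zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:S}}]
(i) We have $h(t)=h_1(t)+h_2(1)-h_2(1-t)$ on $[0,1]$. Hence the decision weights of $(h,\by,\bp)$ are $\bw+\bar\bw$, where $\bw$ are those of $(h_1,\by,\bp)$ and $\bar\bw$ are those of $(h_2,-\by,\bp)$ under the reversed ranking. By Lemma~\ref{lem:key}(ii),
\begin{equation}\label{eq:split}
R_h(\by,\bp)=\bw^T\by+\bar\bw^T\by,\qquad
\bw^T\by=\max_{\bv\in M_{h_1}(\bp)}\bv^T\by,\qquad
\bar\bw^T\by=\min_{\bar\bq\in M_{h_2}(\bp)}\bar\bq^T\by.
\end{equation}
This proves (i).

(ii) The two families of lines in \eqref{eq:PL} have non-negative slopes, so they lie above $h_1$ and $h_2$, respectively, on all of $[0,1]$. Thus Lemma~\ref{lem:key}(i) applies to them.

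Suppose that \eqref{eq:obj}--\eqref{eq:cv} hold. From $0\le\lambda_{ik}\le\nu_k$ and Lemma~\ref{lem:key}(i) we get $\sum_i\lambda_{ik}(w_i-l_kp_i)\le\nu_kb_k$. Therefore
\begin{equation}\label{eq:bound}
\bw^T\by\le\beta h(p^0)+\sum_k\sum_i\lambda_{ik}w_i\le\beta h(p^0)+\sum_k\Big(\nu_kb_k+l_k\sum_i\lambda_{ik}p_i\Big).
\end{equation}
Summing \eqref{eq:cv} over $i\in J$ gives $\bar\bq(J)\le\min_k(\bar l_k\bp(J)+\bar b_k)$. So $\bar\bq\in M_{h_2}(\bp)$, and $\bar\bw^T\by\le\bar\bq^T\by$ by \eqref{eq:split}. Adding this to \eqref{eq:bound} yields $R_h(\by,\bp)\le c$.

Conversely, we exhibit a solution of \eqref{eq:ca}--\eqref{eq:cv} at which the left side of \eqref{eq:obj} equals $R_h(\by,\bp)$. Take $\bar\bq=\bar\bw$ and $t_{ik}=(\bar w_i-\bar l_kp_i)^+$; then \eqref{eq:cv} holds by Lemma~\ref{lem:key}(i). Let $n\in[m]$ be minimal with $\bp([n])\ge p^0$. Assign each $j<n$ to one piece $k$ with $h(\bp([j]))=l_k\bp([j])+b_k$, and let $E_k$ be the set of indices assigned to $k$. Put
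\[
\beta=y_n,\qquad\nu_k=\sum_{j\in E_k}d_j,\qquad\lambda_{ik}=\sum_{j\in E_k,\ j\ge i}d_j.
\]
Then $0\le\lambda_{ik}\le\nu_k$ and $\sum_k\lambda_{ik}=(y_i-\beta)^+$, so \eqref{eq:ca} holds. The right side of \eqref{eq:bound} becomes $y_nh(p^0)+\sum_{j<n}d_jh(\bp([j]))$. This equals $\bw^T\by$ by \eqref{eq:R}, since $h_1(\bp([j]))=h(p^0)$ for $j\ge n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:master}}]
For every $\ba\in\A$, the coefficients $d_j$ of $\by(\ba)$ in \eqref{eq:R} are non-negative and sum to at most $2M$.

(i) Label iteration $k$ by a ranking of $\by(\ba_k)$, with its sets $S_j$, together with the integers
\[
\big\lfloor 2M\,g(\bq^k(S_j))/\delta\big\rfloor,\qquad j=1,\dots,m-1.
\]
There are at most $m!\,(1+2M/\delta)^{m-1}$ labels. If iterations $n<k$ have the same label, then they have the same sets $S_j$, and $|g(\bq^k(S_j))-g(\bq^n(S_j))|\le\delta/(2M)$ for all $j$. By \eqref{eq:R} and $\bq^n\in\mathcal{U}_k$,
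\[
v_k=R_g(\by(\ba_k),\bq^k)\le R_g(\by(\ba_k),\bq^n)+\delta\le c_k+\delta.
\]
So the algorithm stops no later than the first repetition of a label.

(ii) By \eqref{eq:R}, $|R_g(\by(\ba),\bq)-R_h(\by(\ba),\bq)|\le2M\epsilon$ for all $\ba$ and $\bq$. This bound survives taking suprema and infima, which proves the nominal claim. At termination, since $\mathcal{U}_k\subset\D$,
\[
c_k\le V(g)\le\sup_{\bq\in\D}R_g(\by(\ba_k),\bq)\le c_k+\delta.
\]
Replacing $g$ by $h$ preserves the middle inequality and moves each of its sides by at most $2M\epsilon$.
\end{proof}

\end{document}
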